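# Preconditioning Removes the Diffusive Slowing Down of a Dilute Repulsive Fluid

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study overdamped Langevin dynamics for $N$ identical particles at fixed density in a periodic box of side $L$, in dimension $d\ge2$. The pair potential is repulsive and of finite range, it may have a Lennard-Jones core, and the density is low or the temperature high. With any constant preconditioner that keeps the mean Hessian bounded, the structure factor needs a time of order $L^2$ to decorrelate. We prove that an explicit position-dependent Laplacian preconditioner decorrelates every bounded permutation-invariant observable $f$ in time $\exp(C(\log N)^{1-1/d})=N^{o(1)}$, up to an error $N^{-q}\|f\|_\infty^2$ with $q$ arbitrary. Its preconditioned Hessian is polylogarithmically bounded with high probability. The same convergence bound holds for graph Laplacian preconditioners. All results concern continuous time, with a stationary or warm start.

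## 1. Introduction

A molecular simulation estimates averages
$$\mu(f)=\int f\,d\mu,\qquad \mu(dx)=Z^{-1}e^{-E_N(x)}dx,$$
by running a process that preserves $\mu$. Its cost is governed by the time the process needs to forget its initial state. Long-wavelength modes make this time grow with the system size, and preconditioning is a natural remedy.

Alrachid, Mones and Ortner [1] examined this remedy for lattice models, using a constant preconditioner modelled on the graph Laplacian of [2]. For harmonic lattices it makes the spectral gap independent of $N$, although many observables gain little. Their analysis sets aside two features of the motivating problem: pair-potential Hamiltonians, in which particles change neighbours, and preconditioners that depend on the configuration.

This paper treats both features. In a fluid they cannot be separated. The mean Hessian is a multiple of the identity apart from global translations, so a constant preconditioner has no soft modes to act on. Density waves are nevertheless slow, because particles must diffuse across the box. There is also no convexity and no reference configuration, so the Brascamp–Lieb argument recalled in [1] is unavailable.

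Collective moves for fluids have been explored numerically. Alexander, Boghosian, Brower and Kimura [3] proposed Fourier acceleration of Langevin molecular dynamics. Maggs [4] reported that multiscale Monte Carlo moves eliminate the $L^2$ slowing down in simple fluids. Position-dependent metrics appear in [5], and are optimised for general targets in [6, 7]. Uniform spectral gaps are known for dilute gases whose particles jump across the whole box [8], and for weakly coupled confined Coulomb gases [9]. We know of no previous proof that a Laplacian preconditioner gives subpolynomial decorrelation of all symmetric observables of an interacting fluid. We prove this for dilute repulsive fluids.

### 1.1. Langevin dynamics

The standard dynamics is $dX_t=-\nabla E_N(X_t)\,dt+\sqrt2\,dW_t$. We call an observable *symmetric* if it is invariant under relabelling of the particles. Energy, pair distribution functions and structure factors are all symmetric. Our results show that the relaxation time of the standard dynamics on this class is $L^{2+o(1)}$, in the sense of Corollary 3.2.

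### 1.2. Preconditioned Langevin dynamics

For a continuous field $P(x)$ of symmetric positive definite matrices, put
$$\mathcal E_P(f)=\mu\big(\nabla f\cdot P^{-1}\nabla f\big).$$
In our models the density of $\mu$ is continuous and positive on an open set of full measure. The form is therefore closable on smooth functions. Its closure defines a $\mu$-reversible diffusion with semigroup $S_t$, formally
$$dX_t=\big(-P^{-1}\nabla E_N+\operatorname{div}P^{-1}\big)dt+\sqrt2\,P^{-1/2}dW_t .$$
We write $\epsilon^P_T(f)=T^{-1}\int_0^Tf(X_t)\,dt$, with $X_0\sim\mu$.

### Outline

Section 2 introduces the Hamiltonians and preconditioners. Section 3 states the main theorem. Section 4 draws the consequences for time averages and shows that constant preconditioners fail. The proofs are collected in Section 5.

## 2. Preliminaries

### 2.1. Model Hamiltonians

Fix $d\ge2$ and $\rho>0$. Let $\Lambda=(\mathbb R/L\mathbb Z)^d$ with $N=\rho L^d$, and
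$$E_N(x)=\sum_{i<j}\phi(|x_i-x_j|),\qquad x\in\Lambda^N .$$

**Assumption A.** The function $\phi:(0,\infty)\to[0,\infty)$ is nonincreasing, is not identically zero, vanishes on $[1,\infty)$, and has a locally Lipschitz derivative. For some $C_0$,
$$r|\phi'|\le C_0(1+\phi),\qquad |\phi'|/r+|\phi''|\le C_0(1+\phi)^2. \tag{2.1}$$
Finally, with $c_d>0$ the dimensional constant fixed in Section 5.1,
$$\rho b\le c_d,\qquad b:=\int_{\mathbb R^d}\big(1-e^{-\phi(|z|)}\big)dz. \tag{2.2}$$

An example is the repulsive part of the Lennard-Jones potential, $\phi(r)=\beta(r^{-12}-2r^{-6}+1)$ for $r\le1$. It satisfies (2.2) at every temperature if $\rho$ is small, and at any given density if $\beta$ is small.

### 2.2. Model preconditioners

Let $G$ be the Green's function of $-\Delta+L^{-2}$ with short wavelengths removed,
$$G(z)=L^{-d}\sum_{k\in(2\pi/L)\mathbb Z^d,\ |k|\le1}\frac{e^{ik\cdot z}}{|k|^2+L^{-2}} .$$
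Our main preconditioner $P_*$ is defined by
$$\big(P_*(x)^{-1}w\big)_i=w_i+\sum_{j=1}^NG(x_i-x_j)\,w_j. \tag{2.3}$$
Each particle thus has its own Brownian motion, and is also carried by a smooth random flow common to all particles. The definition does not involve $\phi$, and the sum can be evaluated by nonuniform fast Fourier transforms. The diffusivity $1+G(0)$ of a single particle is $O(1)$ for $d\ge3$ and $O(\log L)$ for $d=2$.

We call $P$ a *graph preconditioner* if it is equivariant under relabelling and, for some $C_1,r_c$ independent of $N$,
$$u\cdot P(x)u\le C_1\Big(\sum_{|x_i-x_j|\le r_c}|u_i-u_j|^2+L^{-2}\sum_i|u_i|^2\Big). \tag{2.4}$$
This covers weighted neighbour Laplacians as in [2], with a continuous cutoff and a diagonal stabiliser of order $L^{-2}$.

### 2.3. Time scale

Multiplying $P$ by a constant only rescales time, so a normalisation is needed. Following [1], we use the size of the preconditioned Hessian, which limits the step of an explicit scheme. Let $m(x)$ be the largest number of points of $x$ in a ball of radius one.

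**Proposition 2.1.** *Under Assumption A, the following hold for large $N$.*

1. *Every graph preconditioner satisfies $P(x)\le Cm(x)^2P_*(x)$.*
2. *For each $q>0$ there is $C$ such that, with $\mu$-probability at least $1-N^{-q}$,*
$$\|P_*^{-1/2}\,\nabla^2E_N\,P_*^{-1/2}\|\le C(\log N)^4 .$$

*Proof.* See Section 5.2. ∎

A polynomial gain for $P_*$ is therefore not an artefact of rescaling time. We do not analyse the discretisation error.

## 3. Convergence to the invariant measure

**Theorem 3.1.** *Suppose that Assumption A holds, and let $P$ be $P_*$ or a graph preconditioner. For every $q>0$ there are $C,N_0$ such that, for $N\ge N_0$ and every smooth symmetric $f$,*
$$\operatorname{Var}_\mu f\le\tau_N\,\mathcal E_P(f)+N^{-q}\|f\|_\infty^2,\qquad \tau_N=\exp\big(C(\log N)^{1-1/d}\big). \tag{3.1}$$

*Proof.* See Sections 5.3–5.6. ∎

This is a weak Poincaré inequality in the sense of [10], and it has the usual consequence.

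**Corollary 3.2.** *In the setting of Theorem 3.1, every bounded symmetric $f$ satisfies*
$$\operatorname{Var}_\mu(S_tf)\le e^{-2t/\tau_N}\operatorname{Var}_\mu f+N^{-q}\|f\|_\infty^2 .$$
*If the law of $X_0$ is at most $N^a\mu$ for a fixed $a$, then the unlabelled configuration is within $1/N$ of equilibrium in total variation after a time $N^{o(1)}$.*

*Proof.* Smooth approximations can be symmetrised and smoothly truncated without increasing their energy. Hence (3.1) extends to bounded symmetric functions in the form domain. Apply it to $S_tf$, and use $\frac d{dt}\operatorname{Var}_\mu(S_tf)=-2\mathcal E_P(S_tf)$ and Gronwall's lemma. For the second claim, let $f$ be the symmetrised initial density, $q=2a+2$ and $t=(a+1)\tau_N\log N$. ∎

**Remark 3.3.** The matrix $P=L^{-2}I$ satisfies (2.4). So the standard dynamics obeys the same bounds with $L^2\tau_N$ in place of $\tau_N$. Theorem 4.2 shows that the factor $L^2$ is necessary.

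**Remark 3.4 (Method).** We observe each particle with an error of size $\ell$, and let $e(\ell)$ be the variance of $f$ that remains. Decomposing variance by scale is familiar from [11], and noisy observations underlie the methods of [12, 13]. The main step here is an estimate of the form
$$e(\ell^{5/4})\lesssim(\log N)^4e(\ell)+\mathcal E_{P_*}(f).$$
Diffusion alone would lose a factor $\ell^{1/2}$. Two facts replace this loss by a logarithm. Derivatives along smooth flows pass through the noisy observation at almost no cost. Moreover, symmetry forces the gradient of a smoothed observable to be nearly a function of particle position alone, and such gradients are the ones that $G$ detects. Only $O(\log\log N)$ steps are needed to reach the size of the box.

## 4. Analysis of the variance of time averages

### 4.1. General observables

By reversibility, $\operatorname{Cov}(f(X_0),f(X_t))=\operatorname{Var}_\mu(S_{t/2}f)$. Integrating Corollary 3.2 gives the following bound.

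**Corollary 4.1.** *In the setting of Theorem 3.1, for bounded symmetric $f$ and all $T>0$,*
$$\mathbb E\big|\epsilon^P_T(f)-\mu(f)\big|^2\le\frac{2\tau_N}{T}\operatorname{Var}_\mu f+N^{-q}\|f\|_\infty^2 .$$

For observables of polynomial size and any polynomial accuracy, a time $N^{o(1)}$ is thus worth one independent sample. Because of the last term, the bound does not control the limit $T\to\infty$ of $T$ times the error at fixed $N$.

### 4.2. Example 1: Structure factor

Let $k=(2\pi/L)e_1$, and define
$$\eta=N^{-1/2}\sum_je^{ik\cdot x_j},\qquad f_S=|\eta|^2,\qquad \bar H=\mu(\nabla^2E_N).$$
The mean of $f_S$ is commonly used to estimate the compressibility.

**Theorem 4.2.** *Suppose that Assumption A holds and $N$ is large. Then $c\le\operatorname{Var}_\mu f_S\le C$. Suppose also that either $P$ is constant with $\|P^{-1/2}\bar HP^{-1/2}\|\le\kappa$, or $P(x)\ge\kappa^{-1}I$ for all $x$. Then*
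$$\mathbb E\big|\epsilon^P_T(f_S)-\mu(f_S)\big|^2\ge c\min\Big(1,\frac{L^2}{\kappa T}\Big).$$
*The constants $c,C>0$ depend only on $d,\rho,\phi$.*

*Proof.* See Section 5.7. ∎

Since $f_S\le N$, Corollary 4.1 bounds the same error for $P_*$ by $C\tau_N/T+N^{2-q}$. For runs of polynomial length $T\ge L^2$, the mean square error is therefore smaller by a factor at least $N^{2/d-o(1)}$ than for any constant preconditioner with $\kappa=N^{o(1)}$.

### 4.3. Example 2: A tagged particle

For $f=\cos(k\cdot x_1)$ we have $\operatorname{Var}_\mu f=\frac12$ and $\mathcal E_{P_*}(f)\le(1+G(0))|k|^2$. Symmetry cannot be dropped from Theorem 3.1: the unlabelled configuration is renewed long before an individual particle crosses the box.

## Conclusion

For a dilute repulsive fluid, no normalised constant preconditioner improves on the diffusive time $L^2$. A position-dependent Laplacian reduces it to $N^{o(1)}$ for all symmetric observables at once, up to a polynomially small error.

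We have not proved a spectral gap bounded uniformly in $N$, and rare configurations are absorbed in the last term of (3.1). Attractive potentials, dense liquids, arbitrary initial states and time discretisation are also not covered. Condition (2.2) enters only through Lemma 5.1, which is therefore the place to start an extension to higher densities.

## 5. Proofs

Constants may depend on $d,\rho,\phi,q$ and the constants in (2.4), but not on $N$, $f$ or the scale. Throughout, $N$ is large. A quantity is *negligible* if it is $O(N^{-q})$ for every $q$. For matrices, $|\cdot|$ is the Hilbert–Schmidt norm. We write $y^{i\to z}$ for $y$ with $y_i$ replaced by $z$, and $E(\cdot)$ for the energy of any finite configuration.

### 5.1. Preliminaries on noisy observations

Let $\chi$ be the probability density on $\mathbb R^d$ proportional to $(1-|z|^2)_+^6$. It satisfies
$$\int\big(|\nabla\log\chi|^4+|\nabla^2\log\chi|^2\big)\chi<\infty. \tag{5.1}$$
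A *scale* is a number $\ell\in[\log N,L/4]\cup\{L\}$. Put $\chi_\ell=\ell^{-d}\chi(\cdot/\ell)$ for $\ell\le L/4$, and $\chi_L\equiv L^{-d}$.

Let $X\sim\mu$ and $Y^\ell_i=X_i+\xi_i$, where the $\xi_i$ are independent with density $\chi_\ell$. Write $p$ for the density of $Y^\ell$. Given $Y^\ell=y$, the law of $X$ is
$$\mu_y(dx)\propto e^{-E_N(x)}\prod_i\chi_\ell(x_i-y_i)\,dx .$$
For $\ell=L$ this is $\mu$. Define
$$e(\ell)=\mathbb E\operatorname{Var}\big(f(X)\mid Y^\ell\big),\qquad\text{so that}\quad e(L)=\operatorname{Var}_\mu f .$$

Set $K=20\cdot8^d$, $\bar\chi=\max(1,\|\chi\|_\infty)$ and $c_d=(8K\bar\chi)^{-1}$. Let $\mathcal S_\ell$ be the set of $y$ with at most $K\rho\ell^d$ points in every ball of radius $3\ell$. Note that $\mathcal S_L=\Lambda^N$.

We use the following case of Wu's theorem [14, Theorem 2.1]. Let $\nu$ be a probability measure on a product of finitely many spaces. Let $c_{ij}$ be the largest change, in total variation, of the conditional law of coordinate $i$ when only coordinate $j$ is altered. If $\max_i\sum_jc_{ij}\le\frac12$, then
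$$\operatorname{Var}_\nu F\le2\sum_i\nu(\operatorname{Var}_iF)\le2\sum_i\nu\big(|F-F_i|^2\big). \tag{5.2}$$
Here $\operatorname{Var}_i$ is the conditional variance in coordinate $i$, and $F_i$ is any function not depending on that coordinate.

**Lemma 5.1.** *Let $y\in\mathcal S_\ell$, and put $U_i(z)=\sum_{j\ne i}\phi(|z-x_j|)$.*

*(a) Under $\mu_y$, the conditional density of $x_i$ given the other particles is at most $2\chi_\ell(x_i-y_i)e^{-U_i(x_i)}$. For any set $A$ of labels, the density of $x_A$ is at most $e^{-E(x_A)}\prod_{i\in A}2\chi_\ell(x_i-y_i)$.*

*(b) Inequality (5.2) holds for $\mu_y$, also when each particle carries an independent mark.*

*(c) $p(y^{i\to z})\ge p(y)/2$ for all $i$ and $z$.*

*Proof.* For $x$ in the support of $\mu_y$, let $Z_i(z)=\int\chi_\ell(a-z)e^{-U_i(a)}da$. Only labels $j$ with $|y_j-z|\le3\ell$ contribute. Since $1-e^{-U_i(a)}\le\sum_j(1-e^{-\phi(|a-x_j|)})$,
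$$1\ge Z_i(z)\ge1-K\rho\ell^d\cdot\bar\chi\ell^{-d}b\ge\tfrac12 .$$
This gives the first bound in (a). The second follows by successive conditioning, because $\phi\ge0$. Part (c) follows from $p(y^{i\to z})/p(y)=\mu_y\big(Z_i(z)/Z_i(y_i)\big)$.

Altering $x_j$ changes $\chi_\ell(\cdot-y_i)e^{-U_i}$ by at most $2\bar\chi b\ell^{-d}$ in $L^1$, and not at all if $|y_i-y_j|>3\ell$. Hence $\sum_jc_{ij}\le4\bar\chi K\rho b\le\frac12$. Independent marks do not change $c_{ij}$. This proves (b). ∎

Let $\mathcal G_\ell$ be the set of $y$ with $m(y)\le\log N$ and with at most $K\rho\ell^d-2$ points in every ball of radius $3\ell$. By Lemma 5.1(c),
$$y\in\mathcal G_\ell,\ \ \tilde y\text{ differs from }y\text{ in at most two points}\quad\Longrightarrow\quad\tilde y\in\mathcal S_\ell,\ \ p(y)\le4p(\tilde y). \tag{5.3}$$

**Lemma 5.2.** *Let $Y$ be $Y^\ell$ or $X$.*

*(a) The probability that $Y\notin\mathcal G_\ell$ is negligible.*

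*(b) If $|\psi|\le1$ and $\psi$ is supported in a set of volume $V\ge1$, then*
$$\mathbb E\exp\Big(cV^{-1/2}\Big|\sum_i\psi(Y_i)-\rho\int\psi\Big|\Big)\le C .$$

*(c) Let $R=(\log N)^{1/d}$. With probability at least $1-N^{-q}$, every ball of radius $2R$ contains at most $C\log N$ points of $X$, and their mutual energy is at most $C\log N$.*

*Proof.* We apply Lemma 5.1 at scale $L$.

(a) Any $n$ of the $Y_i$ have joint density at most $(2L^{-d})^n$. So a set $B$ contains $n$ or more points with probability at most $(2e\rho|B|/n)^n$. Use this for balls of radius $4\ell$ with $n=\lceil19\cdot8^d\rho\ell^d\rceil$, and for balls of radius $2$ with $n=\lceil\log N\rceil$. Both bounds are negligible, since $\ell^d\ge(\log N)^2$. Take a union bound over a $1$-net of centres.

(b) Let $\Gamma=\sum_i\psi(Y_i)-\rho\int\psi$, which is centred by translation invariance, and let $M(\lambda)=\mathbb Ee^{\lambda\Gamma}$. Apply (5.2) to $e^{\lambda\Gamma/2}$, obtaining $F_i$ by deleting the $i$th summand. Given the other particles and marks, $\psi(Y_i)\ne0$ has probability at most $2VL^{-d}$. Thus
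$$M(\lambda)-M(\lambda/2)^2\le C\lambda^2VM(\lambda),\qquad|\lambda|\le1 .$$
Iterating as in [15] gives $M(\lambda)\le\prod_{j\ge0}(1-C4^{-j}\lambda^2V)^{-2^j}\le C'$ for $|\lambda|\le cV^{-1/2}$.

(c) Let $n_B$ and $E_B$ be the number and mutual energy of the particles in a ball $B$. Summing Lemma 5.1(a) over their possible label sets gives
$$\mu\big(e^{n_B+E_B}\big)\le\sum_n\binom Nn\big(2e|B|L^{-d}\big)^n\le e^{2e\rho|B|}.$$
For radius $3R$ this is at most $N^C$. Markov's inequality and a union bound finish the proof. ∎

### 5.2. Proof of Proposition 2.1

Let $\mathcal V$ be the space of real vector fields on $\Lambda$ with Fourier support in $\{|k|\le1\}$, normed by $\|v\|_{\mathcal V}^2=\int(|\nabla v|^2+L^{-2}|v|^2)$. By Parseval's identity,
$$[w]_x^2:=\sum_{i,j}G(x_i-x_j)\,w_i\cdot w_j=\sup_{\|v\|_{\mathcal V}\le1}\Big(\sum_iv(x_i)\cdot w_i\Big)^2. \tag{5.4}$$
In this notation, $\mathcal E_{P_*}(f)=\mu\big(|\nabla f|^2+[\nabla f]_x^2\big)$.

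If $h$ has Fourier support in $\{|k|\le1\}$, each of its derivatives has $L^2$ norm at most $\|h\|_{L^2}$. Sobolev embedding on balls therefore gives, for fixed $r$,
$$\sum_i\sup_{|a|\le r}|h(x_i+a)|^2\le C_r\,m(x)\|h\|_{L^2}^2. \tag{5.5}$$

Write $u=P_*^{-1}w$. Then $u_i=w_i+v(x_i)$ with $v=\sum_jG(\cdot-x_j)w_j$, and $u\cdot P_*u=|w|^2+\|v\|_{\mathcal V}^2$. Each particle has at most $Cm(x)$ neighbours within distance $r_c$. Applying (5.5) to $\nabla v$ and to $v$ bounds the right side of (2.4) by $Cm(x)^2\,u\cdot P_*u$. This proves the first claim.

On the events in Lemma 5.2(a) and (c), we have $m(x)\le\log N$ and every pair energy is at most $C\log N$. By (2.1),
$$|u\cdot\nabla^2E_Nu|\le C(\log N)^2\sum_{|x_i-x_j|\le1}|u_i-u_j|^2 .$$
The second claim follows from the bound just proved. ∎

### 5.3. Derivatives of the smoothed observable

In Sections 5.3–5.6, $f$ is smooth and symmetric with $|f|\le1$. For a scale $\ell\le L/4$ let $g(y)=\mu_y(f)$. This function is $C^2$, symmetric and bounded by one.

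**Lemma 5.3.** *For $y\in\mathcal S_\ell$,*
$$\ell^2|\nabla g(y)|^2+\ell^4|\nabla^2g(y)|^2\le C\operatorname{Var}_{\mu_y}f, \tag{5.6}$$
$$[\nabla g(y)]_y^2\le2\mu_y\big([\nabla f]_x^2\big)+Cm(y)\operatorname{Var}_{\mu_y}f. \tag{5.7}$$

*Proof.* Variances and covariances refer to $\mu_y$. Put $\zeta_i=\nabla_{y_i}\log\chi_\ell(x_i-y_i)$ and $\bar\zeta_i=\zeta_i-\mu_y(\zeta_i)$. By (5.1) and Lemma 5.1(a), the conditional mean of $|\bar\zeta_i|^4+|\nabla_{y_i}\zeta_i|^2$, given the other particles, is at most $C\ell^{-4}$. So (5.2) gives
$$\operatorname{Var}\Big(\sum_ia_i\cdot\zeta_i\Big)\le C\ell^{-2}|a|^2. \tag{5.8}$$
Since $a\cdot\nabla g=\operatorname{Cov}(f,\sum_ia_i\cdot\zeta_i)$, this bounds $\nabla g$.

For a symmetric block matrix $A$, we have $A:\nabla^2g=\operatorname{Cov}(f,F)$, where
$$F=\sum_{i,j}\bar\zeta_i\cdot A_{ij}\bar\zeta_j+\sum_iA_{ii}:\nabla_{y_i}\zeta_i .$$
The terms involving $x_i$ are
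$$\bar\zeta_i\cdot A_{ii}\bar\zeta_i+A_{ii}:\nabla_{y_i}\zeta_i+2\bar\zeta_i\cdot\sum_{j\ne i}A_{ij}\bar\zeta_j .$$
Integrating first in $x_i$ and then using (5.8), their mean square is at most $C\ell^{-4}\sum_j|A_{ij}|^2$. By (5.2), $\operatorname{Var}F\le C\ell^{-4}|A|^2$. This proves (5.6).

For (5.7), let $v\in\mathcal V$. The density of $\mu_y$ is Lipschitz by (2.1). Integration by parts in $x$ gives
$$\sum_iv(y_i)\cdot\nabla_ig-\mu_y\Big(\sum_iv(x_i)\cdot\nabla_if\Big)=\operatorname{Cov}(f,A_v+B_v), \tag{5.9}$$
where, writing $\phi(z)=\phi(|z|)$,
$$A_v=\sum_i\operatorname{div}v(x_i)-\sum_{i<j}\nabla\phi(x_i-x_j)\cdot\big(v(x_i)-v(x_j)\big),$$
$$B_v=\sum_i\big(v(y_i)-v(x_i)\big)\cdot\zeta_i .$$
Only derivatives and differences of $v$ occur. Let $H(z)=\sup_{|a|\le1}|\nabla v(z+a)|$.

The terms of $A_v$ involving $x_i$ are bounded by
$$CH(x_i)\Big(1+\sum_{j\ne i}\big(1+\phi(x_i-x_j)\big)\mathbf 1_{|x_i-x_j|<1}\Big).$$
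Expand the square and use Lemma 5.1(a) for at most three particles. At most $K\rho\ell^d$ labels $j$ contribute. Each integration over an $x_j$ yields a factor $C\ell^{-d}$, because $(1+\phi)^2e^{-\phi}$ is bounded. The mean square is therefore at most $C\int H(y_i+a)^2\chi_\ell(a)\,da$.

The $i$th term of $B_v$ has mean square at most
$$2\int_0^1\!\!\int H(y_i+ta)^2\,\ell^2|\nabla\log\chi_\ell(a)|^2\chi_\ell(a)\,da\,dt .$$
Sum both bounds over $i$, applying (5.5) to translates of $y$. By (5.2), $\operatorname{Var}(A_v+B_v)\le Cm(y)\|v\|_{\mathcal V}^2$. Now (5.7) follows from (5.9), Cauchy–Schwarz and (5.4). ∎

The estimate of $A_v$ also applies at scale $L$. For later use, it gives
$$\mu\Big(\sum_iv(x_i)\cdot\nabla_ih\Big)=-\mu(hA_v),\qquad\mu(A_v^2)\le CN\|\nabla v\|_\infty^2 \tag{5.10}$$
for smooth $v$ and $h$.

### 5.4. From one scale to the next

**Proposition 5.4.** *If $\ell\le L/4$ and $\ell'$ are scales with $\ell\le\ell'\le\ell^{5/4}$, then*
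$$e(\ell')\le C(\log N)^4e(\ell)+C\mu\big([\nabla f]_x^2\big)+\text{negligible}.$$

*Proof.* Construct $Y=Y^\ell$ and $Y'=Y^{\ell'}$ from the same $X$ with independent noises. Write $\mathcal G,\mathcal S$ for the events $Y\in\mathcal G_\ell$ and $Y\in\mathcal S_\ell$.

*Step 1: reduction to one-particle variances.* Since $\mathbb E|f(X)-g(Y)|^2=e(\ell)$,
$$e(\ell')\le2e(\ell)+2\,\mathbb E\operatorname{Var}\big(g(Y)\mid Y'\big).$$
When $Y'\in\mathcal S_{\ell'}$, apply Lemma 5.1(b) at scale $\ell'$, with marks $Y_i-X_i$. Given $Y'$ and the other marked particles, $Y_i$ has density at most $C\ell'^{-d}$, on a set of diameter at most $2d\ell'$.

Let $\gamma_i(z)=g(Y^{i\to z})$, extended periodically to $\mathbb R^d$. Let $B_i\subset\mathbb R^d$ be the ball of radius $2d\ell'$ about $Y_i$, and let $\langle\cdot\rangle_i$ denote the average over $B_i$. Using $|g|\le1$ to discard exceptional events, we obtain
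$$e(\ell')\le2e(\ell)+C\,\mathbb E\Big[\mathbf 1_{\mathcal G}\sum_i\inf_{c\in\mathbb R}\langle|\gamma_i-c|^2\rangle_i\Big]+\text{negligible}. \tag{5.11}$$
The projection $B_i\to\Lambda$ has bounded multiplicity. On $\mathcal S$, a ball of radius $C\ell'$ contains at most $C'\ell'^d$ points of $Y$. Hence, for periodic $h\ge0$ and on $\mathcal S$,
$$\langle h\rangle_i\le C\ell'^{-d}\int_\Lambda\mathbf 1_{|z-Y_i|\le2d\ell'}\,h(z)\,dz,\qquad\sum_i\langle h\rangle_i\le C\int_\Lambda h. \tag{5.12}$$

*Step 2: a common vector field.* Let $w_j=\nabla_jg(Y)$, $s=\ell^{1/2}$, $Q=[-s/2,s/2]^d$ and $\bar n=\rho s^d$. Define
$$W(z)=\frac1{\bar n}\sum_{j:\,Y_j\in z+Q}w_j .$$
Write $W=\overline W+\operatorname{div}\Theta$, where $\overline W$ is the spatial mean and $\Theta=\nabla\Delta^{-1}(W-\overline W)$. The $k$th Fourier coefficient of $W$ has modulus at most $\rho^{-1}L^{-d}|\sum_je^{-ik\cdot Y_j}w_j|$. Separating $|k|\le1$ from $|k|>1$ gives
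$$\int_\Lambda\big(|\Theta|^2+L^2|\overline W|^2\big)\le C[w]_Y^2+\int_\Lambda|W|^2\le C[w]_Y^2+Cm(Y)|w|^2. \tag{5.13}$$
The last step is Cauchy–Schwarz, as each $z+Q$ contains at most $Cm(Y)s^d$ points.

On a ball $B$, every mean-zero $h\in L^2(B)$ equals $\operatorname{div}u$ for some $u\in H_0^1(B)^d$ with $\|\nabla u\|_{L^2}\le C\|h\|_{L^2}$ [16, Section III.3]. By scaling, $C$ depends only on $d$. Take $h=\gamma_i-\langle\gamma_i\rangle_i$, so that
$$\int_{B_i}h^2=-\int_{B_i}u\cdot\nabla\gamma_i=\int_{B_i}\nabla u:\Theta-\int_{B_i}u\cdot\big(\overline W+\nabla\gamma_i-W\big).$$
Poincaré's inequality for $u$ then yields
$$\inf_c\langle|\gamma_i-c|^2\rangle_i\le C\big\langle|\Theta|^2+\ell'^2|\overline W|^2+\ell'^2|\nabla\gamma_i-W|^2\big\rangle_i .$$
Combining this with (5.11)–(5.13) and Lemma 5.3,
$$e(\ell')\le C(\log N)e(\ell)+C\mu\big([\nabla f]_x^2\big)+C\ell'^2\mathcal R+\text{negligible}, \tag{5.14}$$
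where $\mathcal R=\mathbb E\big[\mathbf 1_{\mathcal G}\sum_i\langle|\nabla\gamma_i-W|^2\rangle_i\big]$.

*Step 3: symmetry makes $\mathcal R$ small.* Put $D_r=\mathbb E[\mathbf 1_{\mathcal S}|\nabla^rg(Y)|^2]$ for $r=1,2$. Let $n_i(z)$ be the number of $j\ne i$ with $Y_j\in z+Q$. Then
$$\nabla\gamma_i(z)-W(z)=\frac1{\bar n}\sum_{\substack{j\ne i\\Y_j\in z+Q}}\big(\nabla\gamma_i(z)-w_j\big)+\Big(1-\frac{n_i(z)}{\bar n}\Big)\nabla\gamma_i(z)-\frac{\mathbf 1_{Y_i\in z+Q}}{\bar n}\,w_i. \tag{5.15}$$

The third term contributes at most $Cs^{-2d}D_1$ to $\mathcal R$.

For the second term, fix $z\in\Lambda$. By Lemma 5.2(b), $|1-n_i(z)/\bar n|\le C(\log N)^2s^{-d/2}$ outside an event of negligible probability. That event contributes negligibly after integration in $z$, because $|\nabla\gamma_i|\le C$ on $\mathcal G$ by (5.3) and (5.6). Translating the variable $Y_i$ and using (5.3) gives
$$\mathbb E\Big[\mathbf 1_{\mathcal G}\sum_i\langle|\nabla\gamma_i|^2\rangle_i\Big]\le4D_1 .$$
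So the second term contributes at most $C(\log N)^4s^{-d}D_1$, up to a negligible error.

For the first term, $n_i\le C\bar n\log N$ on $\mathcal G$. Write $z=Y_j+u$ with $u\in Q$. By Cauchy–Schwarz and (5.12), its contribution is at most
$$\frac{C\log N}{\ell'^ds^d}\sum_{i\ne j}\int_Q\mathbb E\Big[\mathbf 1_{\mathcal G}\mathbf 1_{|Y_i-Y_j|\le C\ell'}\big|\nabla\gamma_i(Y_j+u)-w_j\big|^2\Big]du. \tag{5.16}$$
Display only the arguments $i,j$ of $g$, and let $a$ be the shortest vector with $Y_j=Y_i+a$. Symmetry gives
$$\nabla\gamma_i(Y_j+u)=\nabla_ig(Y_j+u,Y_j)=\nabla_jg(Y_j,Y_j+u).$$
Therefore
$$\big|\nabla\gamma_i(Y_j+u)-w_j\big|^2\le C\int_0^1\Big(s^2|\nabla_j^2g(Y_i,Y_j+tu)|^2+\ell'^2|\nabla_i\nabla_jg(Y_i+ta,Y_j+u)|^2\Big)dt .$$
We insert this in (5.16) and change variables, controlling the density by (5.3).

- In the first summand, translate $Y_j$ by $tu$. For each $j$ at most $C\ell'^d$ labels $i$ occur. The result is at most $C(\log N)s^2D_2$.
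- In the second summand, use $(Y_i,a,u)$ as variables. For fixed $t$ and $a$, the map $(Y_i,u)\mapsto(Y_i+ta,\,Y_i+a+u)$ from $\Lambda\times Q$ to $\Lambda^2$ is injective and preserves volume. The remaining integral over $a$ gives $C\ell'^d$. The result is at most $C(\log N)\ell'^2s^{-d}D_2$.

By (5.6), $D_r\le C\ell^{-2r}e(\ell)$. Also $s^2=\ell$, $s^{-d}\le\ell^{-1}$ and $\ell'^2\le\ell^{5/2}$. Up to a negligible error,
$$\ell'^2\mathcal R\le C(\log N)^4\Big(\frac{\ell'^2}{\ell^3}+\frac{\ell'^4}{\ell^5}\Big)e(\ell)\le C(\log N)^4e(\ell).$$
Substitution in (5.14) completes the proof. ∎

### 5.5. The first scale

A particle may be caged by singular cores, so we cannot move it while its neighbours stay fixed. Instead we open a cavity around it, slide the cavity, and close it again. The estimate is a continuous form of the canonical path method [17]. Put $h_N=(\log N)^{1-1/d}$.

**Proposition 5.5.** *For $\ell=\log N$ and every $q>0$,*
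$$e(\ell)\le e^{Ch_N}\mu\big(|\nabla f|^2\big)+O(N^{-q}).$$

*Proof.* Write $x=(z,\omega)$ with $\omega=(x_2,\dots,x_N)$, and $U=U_1$. Let $R=(\log N)^{1/d}$, and let $\Omega$ be the set of $\omega$ satisfying the bounds of Lemma 5.2(c) with exponent $q+1$. Lemma 5.1(a),(b) and symmetry give
$$e(\ell)\le CN\sup_{|a|\le2\ell}I(a)+O(N^{-q}), \tag{5.17}$$
where
$$I(a)=\frac1Z\int_\Omega\int_\Lambda e^{-E(\omega)-U(z)-U(z+a)}\,|f(z+a,\omega)-f(z,\omega)|^2\,dz\,d\omega .$$

*The cavity map.* For $\theta\in[0,1]$, and $z$ distinct from all $x_j$, define
$$\Psi(x)=x+\theta\Big(1-\frac{|x-z|}R\Big)_+\frac{x-z}{|x-z|},\qquad\Phi_\theta(z,\omega)=\big(z,\Psi(x_2),\dots,\Psi(x_N)\big).$$
The map $\Psi$ is injective, sends $B(z,R)\setminus\{z\}$ into itself, and is the identity outside. It does not decrease distances to $z$, and for $\theta=1$ it makes them all at least one. In local coordinates,
$$\Psi(x)-z=\Big(1-\frac\theta R\Big)(x-z)+\theta\max\Big(1,\frac{|x-z|}R\Big)\frac{x-z}{|x-z|}.$$
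The last term is the gradient of a convex function. Hence $|\Psi(x)-\Psi(x')|\ge(1-1/R)|x-x'|$ on $B(z,2R)$.

*Energy.* Let $\omega\in\Omega$. A pair in $\omega$ can gain energy only if it lies in $B(z,R+1)$ at distance at most $2$. By (2.1) and monotonicity of $\phi$, it gains at most $C(1+\phi)/R$.

There are at most $C\log N$ such pairs. Indeed, choose $r_0$ with $\phi(r_0)>0$, and divide the ball by a grid of cubes of diameter $r_0$, with occupation numbers $n_\alpha$. The number of pairs is at most $C\sum n_\alpha^2$, while both $\sum n_\alpha$ and $\phi(r_0)\sum\binom{n_\alpha}2$ are at most $C\log N$. Since $(\log N)/R=h_N$, we conclude that
$$E_N(\Phi_\theta(z,\omega))\le E(\omega)+U(z)+Ch_N,\qquad E_N(\Phi_1(z,\omega))\le E(\omega)+Ch_N .$$

*Jacobian.* The map $\Phi_\theta$ is injective and locally Lipschitz. A particle moved from radius $r<R$ to radius $r'\ge r$ contributes a factor $(1-\theta/R)(r'/r)^{d-1}$ to its Jacobian. The Jacobian is therefore at least $e^{-Ch_N}$. For $\theta=1$ we have $r'\ge1$, so, as $d\ge2$, it is at least $e^{-Ch_N}J$, where
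$$J(z,\omega)=\max\big(1,\max_j|x_j-z|^{-1}\big).$$
Changing variables, for every $F\ge0$,
$$\frac1Z\int_\Omega\!\int_\Lambda e^{-E(\omega)-U(z)}F\circ\Phi_\theta\le e^{Ch_N}\mu(F),\qquad\frac1Z\int_\Omega\!\int_\Lambda e^{-E(\omega)}J\;F\circ\Phi_1\le e^{Ch_N}\mu(F). \tag{5.18}$$

All image configurations have at most $C\log N$ particles in each ball of radius $R$. On configurations with this property put
$$F(x)=\sum_{j:\,|x_j-x_1|\le R}|\nabla_jf(x)|^2,$$
and put $F=0$ otherwise. By symmetry,
$$N\mu(F)\le C(\log N)\,\mu\big(|\nabla f|^2\big). \tag{5.19}$$

*The path.* We join the two configurations in $I(a)$ in three legs:
$$(z,\omega)\to\Phi_1(z,\omega)\to\Phi_1(z+a,\omega)\to(z+a,\omega).$$
At each moment, only particles within distance $R$ of the first one move.

The first leg is $\theta\mapsto\Phi_\theta(z,\omega)$. The squared increment of $f$ along it is at most $C(\log N)\int_0^1F\circ\Phi_\theta\,d\theta$. Dropping the factor $e^{-U(z+a)}$ and using the first bound in (5.18), it contributes at most $e^{Ch_N}\mu(F)$ to $I(a)$. The third leg is the same with $z$ and $z+a$ exchanged.

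The second leg is $t\mapsto\Phi_1(z+ta,\omega)$. For almost every $(z,\omega)$ the segment $z+ta$ avoids all $x_j$. Let $\sigma(t)$ be the speed of this leg. The unit vector from $z+ta$ to $x_j$ turns at rate at most $|a|/|x_j-z-ta|$, and through a total angle at most $\pi$. At most $C\ell\log N$ particles come within distance $R$ of the segment. Hence
$$\sigma(t)\le(\log N)^CJ(z+ta,\omega),\qquad\int_0^1\sigma\,dt\le(\log N)^C .$$
By Cauchy–Schwarz with weight $\sigma$, the squared increment of $f$ is at most
$$(\log N)^C\int_0^1\big(J\;F\circ\Phi_1\big)(z+ta,\omega)\,dt .$$
Dropping both factors $e^{-U}$ and using the second bound in (5.18), this leg also contributes at most $e^{Ch_N}\mu(F)$. The claim follows from (5.17) and (5.19). ∎

### 5.6. Proof of Theorem 3.1

Start from $\ell_0=\log N$, set $\ell_{j+1}=\min(\ell_j^{5/4},L/4)$, and finish with a step from $L/4$ to $L$. There are at most $C\log\log N$ steps. Proposition 5.4 gives
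$$\operatorname{Var}_\mu f=e(L)\le e^{C(\log\log N)^2}\Big(e(\ell_0)+\mu\big([\nabla f]_x^2\big)\Big)+\text{negligible}.$$
Proposition 5.5, with $q+1$ in place of $q$, now proves (3.1) for $P_*$.

Let $P$ be a graph preconditioner. Choose a smooth symmetric function $\vartheta:\Lambda^N\to[0,1]$ with $|\nabla\vartheta|\le N^C$, equal to one where $m\le\log N$ and to zero where $m>C\log N$. A product of cutoffs of smoothed particle counts, over a $1$-net of $\Lambda$, has these properties. The event $\{\vartheta\ne1\}$ has negligible probability, and $\|P_*^{-1}\|\le N^C$. Using Proposition 2.1, we obtain, up to negligible errors,
$$\operatorname{Var}_\mu f\le2\operatorname{Var}_\mu(\vartheta f),\qquad\mathcal E_{P_*}(\vartheta f)\le2\mu\big(\vartheta^2\,\nabla f\cdot P_*^{-1}\nabla f\big)\le C(\log N)^2\mathcal E_P(f).$$
Apply the result for $P_*$ to $\vartheta f$, with exponent $q+1$. ∎

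### 5.7. Proof of Theorem 4.2

*The variance.* By Lemma 5.2(b), each moment of $\eta=\eta_1+i\eta_2$ is bounded uniformly in $N$. In particular $\operatorname{Var}_\mu f_S\le C$. Let
$$v(z)=-\frac{2\sin(k\cdot z)}{\sqrt N\,|k|}\,e_1,\qquad D=\sum_jv(x_j)\cdot\nabla_j .$$
By (5.10), $|\mu(Dh)|\le C\|h\|_{L^2(\mu)}$ for smooth $h$. A direct computation gives
$$D\eta=1-N^{-1}\sum_je^{2ik\cdot x_j}.$$
The last term is centred, and is $O(N^{-1/2})$ in every $L^p(\mu)$ with $p<\infty$.

The choice $h=\eta_1$ gives $\mu(\eta_1^2)\ge c$. Next let $\bar f=f_S-\mu(f_S)$ and $h=\eta_1\bar f$. Then $\mu(Dh)=2\mu(\eta_1^2)+o(1)\ge c$, whereas
$$\|h\|_{L^2}^2\le\|\bar f\|_{L^2}\|\eta_1^2\bar f\|_{L^2}\le C\|\bar f\|_{L^2}.$$
Hence $\operatorname{Var}_\mu f_S\ge c$.

*The mean Hessian.* Let $\Pi$ be the orthogonal projection onto $\{u:\sum_ju_j=0\}$. Exchangeability and the symmetries of the cube give, for some $\alpha$,
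$$u\cdot\bar Hu=\alpha\sum_{i<j}|u_i-u_j|^2=N\alpha|\Pi u|^2 .$$
Integration by parts, justified by (2.1), shows that $d(N-1)\alpha=\mu(|\nabla_1E_N|^2)$.

Call $j\ge2$ isolated if no other point among $x_2,\dots,x_N$ lies within distance $2$ of $x_j$. By Lemma 5.1(a) and successive conditioning, this has probability at least $(1-CL^{-d})^N\ge c$. The conditional density of $x_1$ is at least $L^{-d}e^{-U_1}$. Integrating over the unit balls around isolated particles,
$$\mu\big(|\nabla_1E_N|^2\big)\ge c(N-1)L^{-d}\int|\nabla\phi|^2e^{-\phi}\ge c' .$$
Thus $\bar H\ge c\Pi$. Under either hypothesis on $P$, it follows that $\|\Pi P^{-1}\Pi\|\le C\kappa$.

*The error bound.* The function $f_S$ is translation invariant, so $\nabla f_S=\Pi\nabla f_S$. Also $|\nabla f_S|^2\le4|k|^2|\eta|^2$. Therefore $\mathcal E_P(f_S)\le C\kappa L^{-2}$. The spectral theorem and Jensen's inequality give
$$\operatorname{Cov}\big(f_S(X_0),f_S(X_t)\big)\ge\operatorname{Var}_\mu f_S\;\exp\Big(-\frac{t\,\mathcal E_P(f_S)}{\operatorname{Var}_\mu f_S}\Big)\ge c\,e^{-C\kappa t/L^2}.$$
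Integrating against $2(T-t)/T^2$ over $[0,T]$ completes the proof. ∎
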